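# Calibrated Multi-Task Feature Learning at the Rate of the Selected Features

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Calibrated multi-task feature learning selects features shared by regression tasks whose noise levels differ. Gong, Zhou, Fan and Ye solved its strongly convex version by accelerated dual ascent. They bounded the distance to the solution after $k$ iterations by $O(\sigma_{\max}(X)/k)$, where $X$ is the whole data matrix. This bound pays for every feature, although the model is meant to discard most of them. In this paper, we show that discarded features need cost only logarithmic factors. Let $X_S$ consist of the columns that the solution selects. Without knowing $S$, a randomized algorithm with nearly linear time per iteration attains the rate $\tilde O(\sigma_{\max}(X_S)/k)$. A deterministic subspace algorithm attains $\tilde O(\|X_S\|_F/k^{3/2})$ with $2k+1$ matrix-vector products. Both bounds are global. Neither requires restricted eigenvalues, strict complementarity, nonzero residuals or a noise model. Both match lower bounds for deterministic matrix-vector algorithms up to logarithmic factors.

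**Keywords:** multi-task learning; calibration; dual ascent; support-dependent complexity; spectral filtering

## 1. INTRODUCTION

Multi-task feature learning fits related tasks jointly, under a regularizer that makes them use a common small set of features. Liu et al. [17] calibrated the tasks to their noise levels through a square-root loss, which makes both the loss and the regularizer non-smooth. Gong et al. [8] added a squared norm regularizer, obtained a smooth dual problem, and proved that accelerated dual ascent approaches the optimal weights at the rate $\sigma_{\max}(X)/k$. Among bounds that depend on the data matrix only through $\sigma_{\max}(X)$, this order is optimal [20, 21].

However, $\sigma_{\max}(X)$ can be dominated by features that play no part in the solution. With $d$ strongly correlated unit columns it is of order $\sqrt d$, however few features are selected. Known ways of exploiting sparsity need restricted eigenvalues [16, 22], need a margin between selected and discarded features [19], or pay for the number of selected features [7, 11]. We ask whether one can converge, on every instance, as fast as if the selected set $S$ had been revealed in advance.

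We answer this question affirmatively, up to logarithmic factors. Our contributions are the following:

1. We construct a surrogate of the dual objective in which any feature can be switched off, at a price that is charged only if the feature belongs to $S$.
2. We replace $\sigma_{\max}(X)$ by $\sigma_{\max}(X_S)$ in the main theorem of [8], keeping the cost of an iteration nearly linear (Theorem 2 and Corollary 1).
3. Counting matrix-vector products, we improve the exponent from $1$ to $3/2$, with the constant $\|X_S\|_F$ (Theorem 3).
4. We give matching lower bounds for deterministic algorithms (Theorem 4).

Section 2 fixes notation and recalls the known rate. Section 3 develops the algorithms and compares them with earlier work. Section 4 proves the lower bounds, and Section 5 concludes.

## 2. PRELIMINARIES

There are $m$ tasks with data $X_i\in\mathbb R^{n_i\times d}$ and $\mathbf y_i\in\mathbb R^{n_i}$. A weight matrix $W\in\mathbb R^{d\times m}$ has columns $\mathbf w_i$ and rows $\mathbf w^j$. For $\lambda_1,\lambda_2>0$, the problem of [8] is

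$$\min_W\ P(W)=\sum_{i=1}^m\|X_i\mathbf w_i-\mathbf y_i\|+\lambda_1\sum_{j=1}^d\|\mathbf w^j\|+\frac{\lambda_2}2\|W\|_F^2.\tag{1}$$

Let $W^\star$ be its solution and $P^\star$ its value. The *support* of $W$ is the set of indices of its nonzero rows.

Put $N=\sum_in_i$ and $[d]=\{1,\dots,d\}$. Let $X$ be block diagonal with blocks $X_i$. We write $\mathbf y$ and $XW$ for the vectors in $\mathbb R^N$ that stack the $\mathbf y_i$ and the $X_i\mathbf w_i$. A *product* is one multiplication of a vector by $X$ or $X^T$.

For $S\subseteq[d]$, the matrix $X_S$ keeps the columns indexed by $S$ in each block, and $\sigma_S=\sigma_{\max}(X_S)$. Let $\mathbf x_{ij}$ be column $j$ of $X_i$. For $\boldsymbol\theta=(\boldsymbol\theta_1,\dots,\boldsymbol\theta_m)\in\mathbb R^N$, define $A_j\boldsymbol\theta=(\mathbf x_{1j}^T\boldsymbol\theta_1,\dots,\mathbf x_{mj}^T\boldsymbol\theta_m)^T$. Features with $A_j=0$ are deleted. We have

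$$\sum_{j\in S}\|A_j\boldsymbol\theta\|^2\le\sigma_S^2\|\boldsymbol\theta\|^2,\qquad\sum_{j\in S}\|A_j\|_F^2=\|X_S\|_F^2.\tag{2}$$

Let $\mathcal B=\{\boldsymbol\theta:\|\boldsymbol\theta_i\|\le1\text{ for all }i\}$ and

$$f(W,\boldsymbol\theta)=\lambda_1\sum_j\|\mathbf w^j\|+\frac{\lambda_2}2\|W\|_F^2+\boldsymbol\theta^T(XW-\mathbf y).$$

Then $P(W)=\max_{\boldsymbol\theta\in\mathcal B}f(W,\boldsymbol\theta)$, and the dual problem maximizes $\mathcal D(\boldsymbol\theta)=\min_Wf(W,\boldsymbol\theta)$ over $\mathcal B$. Fix any dual solution $\boldsymbol\theta^\star$. Strong duality and strong convexity give, for all $W$ and all $\boldsymbol\theta\in\mathcal B$,

$$f(W^\star,\boldsymbol\theta)\le P^\star\le f(W,\boldsymbol\theta^\star)-\frac{\lambda_2}2\|W-W^\star\|_F^2.\tag{3}$$

For $\mathbf u\in\mathbb R^m$, let $\boldsymbol\xi(\mathbf u)=\max(0,1-\lambda_1/\|\mathbf u\|)\mathbf u$ and $s(\mathbf u)=\|\boldsymbol\xi(\mathbf u)\|^2$. The function $s$ is the squared distance to the ball of radius $\lambda_1$. Hence it is convex, $\nabla s=2\boldsymbol\xi$, and $s(\mathbf u+\boldsymbol\delta)\le\|\boldsymbol\xi(\mathbf u)+\boldsymbol\delta\|^2$. The minimizer of $f(\cdot,\boldsymbol\theta)$ has rows $-\boldsymbol\xi(A_j\boldsymbol\theta)/\lambda_2$, and

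$$-2\lambda_2\mathcal D(\boldsymbol\theta)=2\lambda_2\mathbf y^T\boldsymbol\theta+\sum_js(A_j\boldsymbol\theta).\tag{4}$$

The result that we improve is the following.

**THEOREM 1** (Theorem 3 of [8]). *Accelerated dual ascent with line search factor $\beta>1$ satisfies*

$$\|W^k-W^\star\|_F\le\frac{2\sqrt\beta\,\sigma_{\max}(X)\,\|\boldsymbol\theta^0-\boldsymbol\theta^\star\|}{\lambda_2(k+1)}.$$

## 3. FORMULATION AND OPTIMIZATION ALGORITHMS

We attach a threshold $t_j\ge0$ to each term of Eq. (4). Fix an integer $q\ge3$, and put $\kappa=600q^2$ and $h(\eta)=\frac q{q+1}\eta^{1+1/q}$. For $s,t\ge0$ define

$$\Psi(s,t)=\max_{0\le\eta\le1}\{\eta s-t\,h(\eta)\}.$$

The maximum is attained at the *gate* $\eta(s,t)=(s/\max(s,t))^q$, with $\eta(0,0)=0$. The gate equals $1$ when $s>t$, and it is at most $2^{-q}$ when $s\le t/2$. The function $\Psi$ is convex, nondecreasing in $s$ and nonincreasing in $t$. For $\eta=\eta(s,t)$ we have $t\eta^{1/q}\le s$, and

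$$\Psi(s,t)\ge\max(0,s-t),\qquad\frac{\eta s}{q+1}\le\Psi(s,t)\le\eta s.\tag{5}$$

Our surrogate for Eq. (4) is

$$G(\boldsymbol\theta,\mathbf t)=2\lambda_2\mathbf y^T\boldsymbol\theta+\sum_j\Psi(s(A_j\boldsymbol\theta),t_j).$$

We first relate $G$ to $f$. Part (a) shows that only thresholds on the support have to be paid for.

**LEMMA 1.** *Fix $\boldsymbol\nu\in\mathbb R^N$, and write $\boldsymbol\xi_j=\boldsymbol\xi(A_j\boldsymbol\nu)$ and $s_j=\|\boldsymbol\xi_j\|^2$.*

*(a) If the support of $W$ lies in $S$, then*

$$G(\boldsymbol\nu,\mathbf t)+\sum_{j\in S}t_j+2\lambda_2f(W,\boldsymbol\nu)\ge\sum_{j\in S}\|\lambda_2\mathbf w^j+\boldsymbol\xi_j\|^2+\sum_{j\notin S}\Psi(s_j,t_j)\ge0.$$

*(b) For $\gamma\in[0,1]^d$, let $\widetilde W$ have rows $-\gamma_j\boldsymbol\xi_j/\lambda_2$, and let*

$$\ell(\boldsymbol\theta)=2\lambda_2\mathbf y^T\boldsymbol\theta+\sum_j\gamma_j\big[s_j+2\boldsymbol\xi_j^TA_j(\boldsymbol\theta-\boldsymbol\nu)\big].$$

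*Then $\nabla\ell=-2\lambda_2(X\widetilde W-\mathbf y)$, and $\ell(\boldsymbol\theta)\le-2\lambda_2f(\widetilde W,\boldsymbol\theta)$ for all $\boldsymbol\theta$.*

PROOF. Strong convexity in each row indexed by $S$ gives

$$2\lambda_2f(W,\boldsymbol\nu)\ge-2\lambda_2\mathbf y^T\boldsymbol\nu+\sum_{j\in S}\big(\|\lambda_2\mathbf w^j+\boldsymbol\xi_j\|^2-s_j\big).$$

Part (a) follows from $\Psi(s_j,t_j)+t_j\ge s_j$. For (b), substituting $\boldsymbol\xi_j^TA_j\boldsymbol\nu=s_j+\lambda_1\|\boldsymbol\xi_j\|$ shows that $-2\lambda_2f(\widetilde W,\boldsymbol\theta)-\ell(\boldsymbol\theta)$ is the constant $\sum_j\gamma_j(1-\gamma_j)s_j\ge0$. □

The next lemma takes the place of the Lipschitz continuity of $\nabla\mathcal D$. Raising a threshold cancels the curvature of its feature. A quadratic term survives only if the old threshold was smaller than the increase.

**LEMMA 2.** *Let $\mathbf u,\boldsymbol\delta\in\mathbb R^m$, $t,\pi\ge0$ and $\omega\in[0,1]$. Write $\boldsymbol\xi=\boldsymbol\xi(\mathbf u)$, $s=s(\mathbf u)$, $\eta=\eta(s,t)$, $b=s/(16q)^2$ and $\zeta=\pi+\|\boldsymbol\delta\|^2$. If $\omega=1$ or $\pi\ge b$, then*

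$$\begin{aligned}\Psi(s(\mathbf u+\boldsymbol\delta),t+\kappa\zeta)\le\ &\omega\Big[\Psi(s,t)+2\eta\boldsymbol\xi^T\boldsymbol\delta-12q\eta\min(\pi,b)\\&\quad+4q\eta\|\boldsymbol\delta\|^2\,\mathbf 1\{t<\kappa\zeta\}\Big]+2^{-q}\kappa\zeta.\end{aligned}\tag{6}$$

PROOF. By monotonicity, we may replace $s(\mathbf u+\boldsymbol\delta)$ by $s'=\|\boldsymbol\xi+\boldsymbol\delta\|^2$.

*Case $\zeta\ge b$.* Both $s$ and $s'$ are at most $(16q+1)^2\zeta\le\kappa\zeta/2$. By Eq. (5), the left side is at most $2^{-q}\kappa\zeta/2$. Moreover,

$$\Psi(s,t)\ge\frac{\eta s}{2q},\qquad2\boldsymbol\xi^T\boldsymbol\delta\ge-\frac s{4q}-4q\|\boldsymbol\delta\|^2,\qquad12qb\le\frac s{4q}.$$

So the first three terms in the bracket sum to at least $-4q\eta\|\boldsymbol\delta\|^2$. If $t<\kappa\zeta$, the bracket is nonnegative. Otherwise $s\le t/2$, so $\eta\le2^{-q}$ and the bracket is at least $-2^{-q}\kappa\zeta/2$. Either way, Eq. (6) holds.

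*Case $\zeta<b$.* Now $\omega=1$, $s>0$ and $x:=\|\boldsymbol\delta\|/\sqrt s\le1/(16q)$. The ratio $s'/s$ lies between $(1-x)^2$ and $(1+x)^2$. For $\eta'=\eta(s',t)$, the ratio $\eta'/\eta$ therefore lies between $(1-x)^{2q}$ and $(1+x)^{2q}$. Hence $|s'-s|\le3xs$ and $|\eta'-\eta|\le3qx\eta$. Using $\eta'$ in the maximum that defines $\Psi(s,t)$, we obtain

$$\Psi(s',t)-\Psi(s,t)\le\eta'(s'-s)\le2\eta\boldsymbol\xi^T\boldsymbol\delta+(1+9q)\eta\|\boldsymbol\delta\|^2.\tag{7}$$

Let $e=64q\zeta$, so that $e\le\kappa\zeta$ and $e\le s/(4q)$. The gate $\eta''=\eta(s',t+e)$ satisfies

$$(\eta'')^{1/q}\ge\frac{(1-x)^2s}{\max(s,t)+e}\ge\Big(1-\frac3{8q}\Big)\eta^{1/q}.$$

Since $q\ge3$, Bernoulli's inequality gives $h(\eta'')\ge h(\eta)/2$. Also $h(\eta)\ge\frac38(\eta-2^{-q})$, because $\eta^{1/q}\ge1/2$ whenever $\eta\ge2^{-q}$. Thus

$$\Psi(s',t+\kappa\zeta)\le\Psi(s',t+e)\le\Psi(s',t)-e\,h(\eta'')\le\Psi(s',t)-12q(\eta-2^{-q})\zeta.$$

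Adding Eq. (7) proves Eq. (6), since $1+9q\le12q\le\kappa$. □

### 3.1 The Filtered Dual Ascent Algorithm

To control the quadratic term in Eq. (6), we down-weight features that crowd into a common direction. The following lemma, proved in Appendix A, does so without knowing the support.

**LEMMA 3.** *Let $\eta_j\in[0,1]$, $b_j\ge0$ and $\mu\ge2^{-q}\sigma_{\max}^2(X)$. A randomized procedure $\mathrm{Filter}(\eta,b,\mu)$ returns $\omega\in[0,1]^d$, $\pi\in[0,\infty)^d$ and $\tau\ge0$ such that:*

*(i) for each $j$, either $\omega_j=1$ or $\pi_j\ge b_j$;*

*(ii) $\sum_{j\in S}\pi_j\le\sigma_S^2\tau$ for every $S\subseteq[d]$;*

*(iii) $\mu\tau\le\sum_j\omega_j\eta_j\min(\pi_j,b_j)$;*

*(iv) with probability at least $1/2$, $\sum_j\omega_j\eta_jA_j^TA_j\preceq256q\mu I$.*

*It uses $O(q\log^2(qN))$ products, and $O(N+dm)$ further operations per product.*

Algorithm 1 places this filter inside an accelerated scheme of the Auslender–Teboulle type [1]. The projection onto $\mathcal B$ rescales each block separately.

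> **Algorithm 1: Filtered Dual Ascent**
>
> **Input:** $\boldsymbol\theta^0\in\mathbb R^N$, $\bar\Lambda\ge\sigma_{\max}^2(X)$, $0<\Lambda\le\bar\Lambda$.
>
> Set $q=\max(3,\lceil\log_2(\bar\Lambda/\Lambda)\rceil)$, $\mu=100q\Lambda$, $\Gamma=2\kappa\Lambda+1024q^2\mu$.
>
> Initialize $\mathbf z^0=\boldsymbol\theta^0$, $\mathbf t^0=\mathbf 0$, $W^0=0$, $\alpha_0=1$.
>
> **For** $k=0,1,\dots$, with $\alpha=\alpha_k$:
>
> 1. Let $\boldsymbol\nu=(1-\alpha)\boldsymbol\theta^k+\alpha\mathbf z^k$, $\boldsymbol\xi_j=\boldsymbol\xi(A_j\boldsymbol\nu)$, $s_j=\|\boldsymbol\xi_j\|^2$, $\eta_j=\eta(s_j,(1-\alpha)t_j^k)$ and $b_j=s_j/(16q)^2$.
> 2. Let $(\omega,\pi,\tau)=\mathrm{Filter}(\eta,b,\mu)$, and let $\widetilde W$ have rows $-\omega_j\eta_j\boldsymbol\xi_j/\lambda_2$.
> 3. Let $\mathbf z^{k+1}$ be the projection of $\mathbf z^k+\frac{\lambda_2}{\alpha\Gamma}(X\widetilde W-\mathbf y)$ onto $\mathcal B$. Put $\Delta=\alpha(\mathbf z^{k+1}-\mathbf z^k)$.
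> 4. If $\sum_j\omega_j\eta_j\|A_j\Delta\|^2>256q\mu\|\Delta\|^2$, return to Step 2 with fresh randomness.
> 5. Set $\boldsymbol\theta^{k+1}=\boldsymbol\nu+\Delta$, $W^{k+1}=(1-\alpha)W^k+\alpha\widetilde W$ and $t_j^{k+1}=(1-\alpha)t_j^k+\kappa(\pi_j+\|A_j\Delta\|^2)$.
> 6. Let $\alpha_{k+1}\in(0,1)$ solve $(1-\alpha_{k+1})/\alpha_{k+1}^2=1/\alpha_k^2$.

Note that $2^{-q}\bar\Lambda\le\Lambda$, so Lemma 3 applies, and that $\Gamma\le102800\,q^3\Lambda$.

**THEOREM 2.** *Each iteration of Algorithm 1 calls the filter at most twice in expectation. For every outcome of the random choices, every $k\ge1$, every $\boldsymbol\theta\in\mathcal B$ and every $W$ whose support $S$ satisfies $\sigma_S^2\le\Lambda$,*

$$f(W^k,\boldsymbol\theta)-f(W,\boldsymbol\theta^k)\le\frac{2\Gamma\|\boldsymbol\theta-\boldsymbol\theta^0\|^2}{\lambda_2(k+1)^2}.\tag{8}$$

*In particular, if $S$ is the support of $W^\star$ and $\Lambda\ge\sigma_{\max}^2(X_S)$, then*

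$$\|W^k-W^\star\|_F\le\frac{642\,q^{3/2}\sqrt\Lambda\,\|\boldsymbol\theta^0-\boldsymbol\theta^\star\|}{\lambda_2(k+1)}.\tag{9}$$

PROOF. Step 4 accepts whenever the matrix inequality of Lemma 3(iv) holds. This proves the first claim.

Let $H_k=G(\boldsymbol\theta^k,\mathbf t^k)+\sum_{j\in S}t_j^k$, and consider the accepted trial of iteration $k$. Put $\zeta_j=\pi_j+\|A_j\Delta\|^2$. By Eq. (2) and Lemma 3(ii), applied to $S$ and to $[d]$,

$$\kappa\sum_{j\in S}\zeta_j+2^{-q}\kappa\sum_{j=1}^d\zeta_j\le2\kappa\Lambda(\tau+\|\Delta\|^2).\tag{10}$$

Apply Lemma 2 with $\mathbf u=A_j\boldsymbol\nu$, $\boldsymbol\delta=A_j\Delta$ and $t=(1-\alpha)t_j^k$, as Lemma 3(i) permits, and sum over $j$. By Lemma 3(iii), the terms containing $\min(\pi_j,b_j)$ contribute at most $-12q\mu\tau=-2\kappa\Lambda\tau$. This cancels the $\tau$ term in Eq. (10). By Step 4, the quadratic terms contribute at most $1024q^2\mu\|\Delta\|^2$.

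Let $\ell$ be the function of Lemma 1(b) with $\gamma_j=\omega_j\eta_j$. Since $\Psi(s_j,(1-\alpha)t_j^k)=\eta_js_j-(1-\alpha)t_j^kh(\eta_j)$, we have shown that

$$H_{k+1}\le\ell(\boldsymbol\theta^{k+1})+(1-\alpha)\Big[\sum_{j\in S}t_j^k-\sum_j\omega_jt_j^kh(\eta_j)\Big]+\Gamma\|\Delta\|^2.$$

The convexity of $s(\cdot)$, the definition of $\Psi$ and the inequality $\omega_j\Psi\le\Psi$ give

$$\ell(\boldsymbol\theta^k)-\sum_j\omega_jt_j^kh(\eta_j)\le G(\boldsymbol\theta^k,\mathbf t^k).$$

As $\ell$ is affine and $\boldsymbol\theta^{k+1}=(1-\alpha)\boldsymbol\theta^k+\alpha\mathbf z^{k+1}$, it follows that

$$H_{k+1}\le(1-\alpha)H_k+\alpha\big[\ell(\mathbf z^{k+1})+\alpha\Gamma\|\mathbf z^{k+1}-\mathbf z^k\|^2\big].\tag{11}$$

By Step 3, $\mathbf z^{k+1}$ minimizes $\ell(\mathbf z)+\alpha\Gamma\|\mathbf z-\mathbf z^k\|^2$ over $\mathcal B$. Strong convexity and Lemma 1(b) therefore bound the bracket in Eq. (11) by

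$$-2\lambda_2f(\widetilde W,\boldsymbol\theta)+\alpha\Gamma\big(\|\boldsymbol\theta-\mathbf z^k\|^2-\|\boldsymbol\theta-\mathbf z^{k+1}\|^2\big).$$

Put $E_k=H_k+2\lambda_2f(W^k,\boldsymbol\theta)$. By the convexity of $f(\cdot,\boldsymbol\theta)$,

$$\frac{E_{k+1}}{\alpha_k^2}\le\frac{1-\alpha_k}{\alpha_k^2}E_k+\Gamma\big(\|\boldsymbol\theta-\mathbf z^k\|^2-\|\boldsymbol\theta-\mathbf z^{k+1}\|^2\big).$$

Step 6 and $\alpha_0=1$ make this telescope to $E_k\le\alpha_{k-1}^2\Gamma\|\boldsymbol\theta-\boldsymbol\theta^0\|^2$. Step 6 also gives $1/\alpha_{k+1}\ge1/\alpha_k+1/2$, so $\alpha_{k-1}\le2/(k+1)$. Finally, $H_k\ge-2\lambda_2f(W,\boldsymbol\theta^k)$ by Lemma 1(a). This proves Eq. (8).

For $k\ge1$ we have $\boldsymbol\theta^k\in\mathcal B$. Taking $(W,\boldsymbol\theta)=(W^\star,\boldsymbol\theta^\star)$ and using Eq. (3) yields Eq. (9). □

The parameter $\Lambda$ need not be known.

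**COROLLARY 1.** *Let $\bar\Lambda=\max_i\|X_i\|_F^2$, $\underline\Lambda=\min_j\max_i\|\mathbf x_{ij}\|^2$ and $\bar q=\max(3,\lceil\log_2(\bar\Lambda/\underline\Lambda)\rceil)$. Run Algorithm 1 from $\boldsymbol\theta^0=\mathbf 0$ for each $\Lambda=2^{-l}\bar\Lambda$, $l=0,\dots,\bar q$. Let $\widehat W^k$ be the $k$-th iterate with the smallest value of $P$. For every nonempty $S$ containing the support of $W^\star$,*

$$\|\widehat W^k-W^\star\|_F\le\sqrt{\frac{2(P(\widehat W^k)-P^\star)}{\lambda_2}}\le\frac{907\,\bar q^{3/2}\,\sigma_{\max}(X_S)\sqrt m}{\lambda_2(k+1)}.$$

PROOF. Since $\underline\Lambda\le\sigma_S^2\le\bar\Lambda$, some run has $\sigma_S^2\le\Lambda\le2\sigma_S^2$, and its $q$ is at most $\bar q$. For that run, take $W=W^\star$ in Eq. (8) and maximize over $\boldsymbol\theta\in\mathcal B$. This gives $P(W^k)-P^\star\le2\Gamma m/(\lambda_2(k+1)^2)$, and hence the second inequality. The first follows from Eq. (3). □

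For unit columns, $\bar q=O(\log d)$. Also, $\sqrt m=\|\boldsymbol\theta^\star\|$ whenever no task is fitted exactly.

**REMARK 1.** Suppose that every residual $\mathbf r_i=X_i\mathbf w_i^\star-\mathbf y_i$ has norm at least $\rho>0$. Then $\boldsymbol\theta_i^\star=\mathbf r_i/\|\mathbf r_i\|$, and for $\boldsymbol\theta\in\mathcal B$,

$$P^\star-f(W^\star,\boldsymbol\theta)=\sum_i\|\mathbf r_i\|(1-\boldsymbol\theta_i^T\boldsymbol\theta_i^\star)\ge\frac\rho2\|\boldsymbol\theta-\boldsymbol\theta^\star\|^2.$$

With $\Lambda$ as in Eq. (9), Eq. (8) shows that $\lceil4\sqrt{\Gamma/(\lambda_2\rho)}\rceil$ iterations halve the distance to $\boldsymbol\theta^\star$. Restarting with this period gives global linear convergence, again at a rate governed by $\sigma_{\max}(X_S)$.

### 3.2 The Subspace Dual Ascent Algorithm

We now improve the exponent. If successive steps move mainly in new orthogonal directions, the total increase of $t_j$ is controlled by $\|A_j\|_F^2$. Starting the thresholds at that level removes the quadratic term from Eq. (6), so no filter is needed.

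Let $c_j\ge\|A_j\|_F$ be known bounds, and put $c(S)=(\sum_{j\in S}c_j^2)^{1/2}$. With the exact norms, $c(S)=\|X_S\|_F$.

> **Algorithm 2: Subspace Dual Ascent**
>
> **Input:** $K$, the bounds $c_j$, and $R>0$ with $R\ge\|\boldsymbol\theta^\star\|$ (for example, $R=\sqrt m$).
>
> Set $q=\max(3,\lceil\log_2(K^3c([d])^2/\min_jc_j^2)\rceil)$, $\alpha=2q/K$, $\varrho^2=2\alpha^2R^2/K$.
>
> Initialize $V_i^0=\mathrm{span}(\mathbf y_i)$ for each task.
>
> **For** $k=0,\dots,K$:
>
> 1. Let $\Pi_k$ be the orthogonal projector onto $V^k=V_1^k\times\dots\times V_m^k$. Set $t_j^k=2\kappa\varrho^2\big(\|A_j\Pi_k\|_F^2+(2+k/K)c_j^2\big)$.
> 2. Let $\boldsymbol\theta^k$ minimize $G(\cdot,\mathbf t^k)$ over $\mathcal B\cap V^k$. Put $\boldsymbol\xi_j=\boldsymbol\xi(A_j\boldsymbol\theta^k)$ and $s_j=\|\boldsymbol\xi_j\|^2$.
> 3. If $k<K$, let $\widetilde W$ have rows $-\eta(s_j,t_j^k)\boldsymbol\xi_j/\lambda_2$. Compute $\mathbf r=X\widetilde W-\mathbf y$, and set $V_i^{k+1}=V_i^k+\mathrm{span}(\mathbf r_i)$.
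>
> **Output:** $\widehat W$, whose row $j$ is $-\boldsymbol\xi_j/\lambda_2$ if $s_j>2t_j^K$, and zero otherwise.

The algorithm stores an orthonormal basis of each $V_i^k$ and its image under $X_i^T$. One product with $X^T$ updates all these images. Steps 1 and 2 use only the stored data, so there are $2K+1$ products in total.

**THEOREM 3.** *If $K\ge4q^2$, then for every nonempty $S$ containing the support of $W^\star$,*

$$\|\widehat W-W^\star\|_F\le\frac{555\,q^2\,c(S)\,R}{\lambda_2K^{3/2}}.\tag{12}$$

PROOF. The assumption gives $\alpha^2\le1/K$ and $\alpha\le1/2$. Put $E_k=G(\boldsymbol\theta^k,\mathbf t^k)+2\lambda_2P^\star$. The subspaces and thresholds grow, so $E_{k+1}\le E_k$.

The vectors $(\Pi_{k+1}-\Pi_k)\boldsymbol\theta^\star$, $0\le k<K$, have squared norms summing to at most $R^2$. At least $K/2$ of them therefore have squared norm at most $2R^2/K$. Fix such a $k$ and call the vector $\mathbf e$, so that $\alpha\|\mathbf e\|\le\varrho$. Define

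$$\Delta_i=\alpha\mathbf e_i-\beta_i\boldsymbol\theta_i^k,\qquad\beta_i=\alpha^2\|\mathbf e_i\|^2.$$

Since $\mathbf e_i\perp\boldsymbol\theta_i^k$, we have $\|\boldsymbol\theta_i^k+\Delta_i\|^2\le(1-\beta_i)^2+\beta_i\le1$. Thus $\boldsymbol\theta^k+\Delta\in\mathcal B\cap V^{k+1}$.

From $\|\mathbf e_i\|\le1$ we get $\sum_i\beta_i^2\le\alpha^4\|\mathbf e\|^2\le\varrho^2/K$. Consequently,

$$\kappa\|A_j\Delta\|^2\le2\kappa\varrho^2\big(\|A_j(\Pi_{k+1}-\Pi_k)\|_F^2+c_j^2/K\big)=t_j^{k+1}-t_j^k\le t_j^k.$$

Apply Lemma 2 with $\pi=0$ and $\omega=1$. The indicator vanishes, and summing over $j$ gives

$$E_{k+1}\le E_k-2\lambda_2\mathbf r^T\Delta+2^{-q}\sum_j(t_j^{k+1}-t_j^k).\tag{13}$$

The gradient of $G(\cdot,\mathbf t^k)$ at $\boldsymbol\theta^k$ is $-2\lambda_2\mathbf r$. Optimality in Step 2 therefore implies $\mathbf r_i^T\boldsymbol\theta_i^k=\rho_i$, where $\rho_i=\|(\Pi_k\mathbf r)_i\|$. Since $\mathbf r\in V^{k+1}$, we also have

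$$\mathbf r_i^T\boldsymbol\theta_i^\star=\mathbf r_i^T\mathbf e_i+\mathbf r_i^T(\Pi_k\boldsymbol\theta^\star)_i\le\mathbf r_i^T\mathbf e_i+\rho_i\sqrt{1-\|\mathbf e_i\|^2}.$$

Using $\alpha\le1/2$, we deduce that

$$\alpha\,\mathbf r_i^T(\boldsymbol\theta_i^\star-\boldsymbol\theta_i^k)\le\alpha\,\mathbf r_i^T\mathbf e_i-\frac\alpha2\rho_i\|\mathbf e_i\|^2\le\mathbf r_i^T\Delta_i.\tag{14}$$

Take $\ell$ from Lemma 1(b), with $\boldsymbol\nu=\boldsymbol\theta^k$ and $\gamma_j=\eta(s_j,t_j^k)$. Eq. (5) gives $\ell(\boldsymbol\theta^k)\ge G(\boldsymbol\theta^k,\mathbf t^k)$, and Eq. (3) gives $\ell(\boldsymbol\theta^\star)\le-2\lambda_2P^\star$. Hence $2\lambda_2\mathbf r^T(\boldsymbol\theta^\star-\boldsymbol\theta^k)=\ell(\boldsymbol\theta^k)-\ell(\boldsymbol\theta^\star)\ge E_k$. Together with Eqs. (13) and (14), this shows that

$$E_{k+1}\le(1-\alpha)E_k+2^{-q}\sum_j(t_j^{k+1}-t_j^k)$$

for at least $K/2$ values of $k$. Since $(1-\alpha)^{K/2}\le2^{-q}$,

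$$E_K\le2^{-q}\Big(\max(E_0,0)+\sum_jt_j^K\Big).\tag{15}$$

To bound $E_0$, let $\boldsymbol\theta_i'=-\|\boldsymbol\theta_i^\star\|\mathbf y_i/\|\mathbf y_i\|$, or zero if $\mathbf y_i=\mathbf 0$. Then $\boldsymbol\theta'\in\mathcal B\cap V^0$ and $\|\boldsymbol\theta'\|\le R$. By Eq. (4), $\mathbf y^T\boldsymbol\theta'\le\mathbf y^T\boldsymbol\theta^\star\le-P^\star$. Therefore $E_0\le\sum_j\|A_j\boldsymbol\theta'\|^2\le c([d])^2R^2$.

Put $T=8\kappa\varrho^2c(S)^2=38400\,q^4c(S)^2R^2/K^3$. We have $t_j^K\le8\kappa\varrho^2c_j^2$, so $\sum_{j\in S}t_j^K\le T$. The choice of $q$ gives $2^{-q}c([d])^2\le c(S)^2/K^3$. Thus Eq. (15) yields $E_K\le(c(S)^2R^2+T)/K^3\le T$.

It remains to examine the output. For $j\in S$, we have $\|\lambda_2\widehat{\mathbf w}^j+\boldsymbol\xi_j\|^2\le2t_j^K$, and so

$$\lambda_2^2\|\widehat{\mathbf w}^j-\mathbf w^{\star j}\|^2\le4t_j^K+2\|\lambda_2\mathbf w^{\star j}+\boldsymbol\xi_j\|^2.$$

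For $j\notin S$, Eq. (5) gives $\lambda_2^2\|\widehat{\mathbf w}^j\|^2\le2\Psi(s_j,t_j^K)$. Summing, and using Lemma 1(a) with $f(W^\star,\boldsymbol\theta^K)\le P^\star$, we obtain

$$\lambda_2^2\|\widehat W-W^\star\|_F^2\le4T+2(E_K+T)\le8T.$$

This implies Eq. (12). □

**REMARK 2.** Up to logarithms, Eq. (12) improves on Eq. (9) once $K$ exceeds the stable rank $\|X_S\|_F^2/\sigma_S^2$. Theorem 3 counts accesses to the data and is of interest for $K<\max_in_i$. Its Step 2 solves a smooth convex problem with at most $k+1$ variables per task, and that work is not counted. Theorem 2, in contrast, bounds the total expected running time.

### 3.3 Discussion

The analysis in [8] follows the fast dual proximal gradient method [2]. Accelerated primal-dual splitting [3] has the same order $\sigma_{\max}(X)/k$. The rate $k^{-3/2}$ in [15] concerns objective values, whereas Eq. (12) concerns distances. Since $q^3\Lambda=O(\bar\Lambda)$, the bound in Eq. (9) with $\bar\Lambda=\sigma_{\max}^2(X)$ never exceeds that of Theorem 1 by more than an absolute constant.

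The gain can be polynomial. For unit columns, $\sigma_S\le\sqrt{|S|}$, while $\sigma_{\max}(X)$ can be of order $\sqrt d$. The running time bound then improves by a factor of at least $\sqrt{d/|S|}$, up to logarithms. More generally, appending features with $\|A_j\boldsymbol\theta^\star\|\le\lambda_1$ leaves the solution unchanged and affects our bounds on products only through $q$.

For smooth losses, restarting in $\ell_1$ geometry with sparsification replaces $\sigma_{\max}(X)$ by about $\sqrt{|S|\log d}$ times the largest column norm [7, 11]. This quantity is at least $\sigma_S$, and it is larger by a factor $\sqrt{|S|}$ when the selected columns are orthonormal. Homotopy and pathwise methods [16, 22] converge linearly under restricted eigenvalue conditions. For the square-root loss, [16] also needs nonzero residuals. Safe screening [19] reduces the problem to $X_S$ only when $\|A_j\boldsymbol\theta^\star\|<\lambda_1$ off the support, and only after a time that depends on this margin. Our theorems use none of these conditions.

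The exponent $3/2$ corresponds to $\tilde O(\epsilon^{-2/3})$ products for accuracy $\epsilon$. Karmarkar, O'Carroll and Sidford [12, 13] obtained such bounds for bilinear games by learning a low-rank model of the matrix. Their work is the closest precedent for Theorem 3. Their bounds involve norms of the whole payoff matrix. Theorem 3 treats the group-regularized problem in Eq. (1), has a different proof, and depends polynomially only on the selected columns. Coordinate sampling and interior point methods access the data differently, and we make no comparison with them.

Several ingredients come from elsewhere. Competing with a hidden well-conditioned submatrix is the theme of semi-random regression [9, 14], where the hidden object is a set of samples. The filter combines the trace-power potentials and random probes of robust estimation [5, 10] with the doubling and freezing familiar from primal-dual covering algorithms. Accumulating squared steps in the thresholds is inspired by AdaGrad [6], and the cancellation in Lemma 2 by the backward heat equation potentials of parameter-free online learning [23]. Optimizing over a span of past gradients is classical; see [18].

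## 4. LOWER BOUNDS

We adapt the resisting oracle argument of Nemirovsky [20] to Eq. (1).

**THEOREM 4.** *Let $K\ge1$. Consider a deterministic algorithm that accesses $X$ through at most $K$ products. It is given all other problem data and the bounds $\bar\Lambda=4$, $c_j=2$ and $R=1$. There is an instance with $m=1$, $\lambda_2=1$ and $n_1=d=4K+4$, satisfying these bounds, on which its output obeys*

$$\|\widehat W-W^\star\|_F\ge\frac1{12(K+1)}\ge\max\Big\{\frac{\sigma_{\max}(X)R}{24\lambda_2(K+1)},\ \frac{c([d])R}{48\lambda_2(K+1)^{3/2}}\Big\}.$$

PROOF. Let $C\in\mathbb R^{d\times d}$ have $1$ on the diagonal, $-1$ on the subdiagonal and $0$ elsewhere. Then $\sigma_{\max}(C)\le2$ and $\sigma_{\max}(C^{-1})\le d$. For orthogonal matrices $U,V$ with columns $\mathbf u_l,\mathbf v_l$, set

$$X=UCV^T,\qquad\lambda_1=\frac1{2d^{3/2}},\qquad\mathbf y=\lambda_1\mathbf u_1.$$

The vector $\mathbf w^\star=\lambda_1\sum_l\mathbf v_l$ satisfies $X\mathbf w^\star=\mathbf y$. The vector $\boldsymbol\theta^\star=-X^{-T}(\mathbf w^\star+\lambda_1\,\mathrm{sign}(\mathbf w^\star))$ has norm at most $2\lambda_1d^{3/2}=1$. Hence $(\mathbf w^\star,\boldsymbol\theta^\star)$ is a saddle point of $f$.

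Fix $\mathbf u_1$ and $\mathbf v_1$ in advance. After $k$ products, only the first $2k+1$ columns of $U$ and $V$ will be fixed. If the next query is $X\mathbf x$, choose $\mathbf v_{2k+2}$ so that $\mathbf x\in\mathrm{span}(\mathbf v_1,\dots,\mathbf v_{2k+2})$. If it is $X^T\mathbf x$, choose $\mathbf u_{2k+2}$ likewise. Then extend both orthonormal families to $2k+3$ vectors. Since $C$ is bidiagonal, these vectors determine the answer.

Finally, choose $\mathbf v_{2K+2}$ so that the output lies in $\mathrm{span}(\mathbf v_1,\dots,\mathbf v_{2K+2})$, and complete $U$ and $V$. The error is at least $\lambda_1\sqrt{d/2}\ge1/(12(K+1))$. The second inequality follows from $\sigma_{\max}(X)\le2$ and $c([d])=4\sqrt{K+1}$. □

Since $\sigma_S\le\sigma_{\max}(X)$ and $c(S)\le c([d])$, no deterministic algorithm improves either of our rates by more than logarithmic factors in the worst case. Theorem 4 does not cover randomized algorithms. For linear systems, the corresponding randomized lower bound is proved in [4].

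## 5. CONCLUSIONS

We have shown that, up to logarithmic factors, the number of products needed for calibrated multi-task feature learning is governed by the selected features alone. Filtered dual ascent attains the rate $\sigma_{\max}(X_S)/k$ with nearly linear time per iteration. Subspace dual ascent attains $\|X_S\|_F/k^{3/2}$ in terms of products. The constants are large and have not been optimized, and we make no claim about empirical speed. It remains open whether Theorem 2 can be derandomized, and whether the exponent $3/2$ can be reached with nearly linear work per product.

## APPENDIX

### A. The Filter

Let $p=\lceil\log_4(2(q+1)N)\rceil$. Throughout the procedure, $J=\{j:\pi_j<b_j\}$ and $M=a\sum_{j\in J}\eta_jA_j^TA_j$ refer to the current values of $\pi$ and $a$. The matrix $M$ is never formed.

> **Algorithm 3: Filter$(\eta,b,\mu)$**
>
> Initialize $\omega=\pi=\mathbf 0$ and $\tau=0$.
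>
> **For** each level $a=2^{-q},2^{1-q},\dots,1$, set $\omega_j=a$ for all $j\in J$, and perform $34(p+1)$ rounds of:
>
> 1. Draw $\mathbf g\sim\mathcal N(\mathbf 0,I_N)$. Compute $\mathbf v=M^p\mathbf g$ and $Z_j=\|A_j\mathbf v\|^2$.
> 2. If $\mathbf v^TM\mathbf v\le\mu\|\mathbf v\|^2$, end the round.
> 3. Otherwise, find $\chi>0$ such that
> $$a\sum_{j\in J}\eta_j\min(\chi Z_j,\,b_j-\pi_j)=\chi\mu\|\mathbf v\|^2.\tag{16}$$
> Add $\chi Z_j$ to every $\pi_j$, and add $\chi\|\mathbf v\|^2$ to $\tau$.
>
> **Output:** $\omega,\pi,\tau$.

PROOF OF LEMMA 3. The left side of Eq. (16) is a bounded, concave, piecewise linear function of $\chi$. It vanishes at zero, where its slope is $\mathbf v^TM\mathbf v>\mu\|\mathbf v\|^2$. A positive root therefore exists, and median search over the breakpoints finds it in $O(d)$ operations. There are $O(qp)$ rounds with $O(p)$ products each, which gives the stated cost.

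If $\omega_j<1$, then $j$ was not in $J$ at the start of the last level. This proves (i). Property (ii) follows from Eq. (2).

For (iii), note that for $j\in J$ the quantity $\min(\chi Z_j,b_j-\pi_j)$ is the increase of $\min(\pi_j,b_j)$ during the round. The current $a$ is at most the final $\omega_j$ for every $j\in J$. Summing Eq. (16) over the rounds proves (iii).

For (iv), condition on the state before a round, and let $J_+,M_+$ be the values after it. We claim that

$$a\sum_{j\in J_+}\eta_jZ_j\le\mu\|\mathbf v\|^2.\tag{17}$$

This is immediate if the round ends in Step 2. Otherwise each $j\in J_+$ has $\chi Z_j<b_j-\pi_j$, and the claim follows from Eq. (16).

We have $0\preceq M_+\preceq M$. If $\mathbf x$ is a unit eigenvector of $M_+$ with eigenvalue $\lambda$, Jensen's inequality gives $\mathbf x^TM^{2p}\mathbf x\ge(\mathbf x^TM\mathbf x)^{2p}\ge\lambda^{2p}$. Hence $\mathrm{Tr}(M_+^{2p+1})\le\mathrm{Tr}(M^{2p}M_+)$.

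Let $\bar Z_j=\mathbb EZ_j=\mathrm{Tr}(M^{2p}A_j^TA_j)$. By Eq. (17),

$$\mathrm{Tr}(M^{2p}M_+)=a\sum_{j\in J_+}\eta_j\bar Z_j\le2\mu\|\mathbf v\|^2+a\sum_{j\in J}\eta_j\bar Z_j\mathbf 1\{Z_j<\bar Z_j/2\}.$$

Each $Z_j$ is a positive semidefinite quadratic form in a Gaussian vector, so $\mathbb EZ_j^2\le3\bar Z_j^2$. The Paley–Zygmund inequality then gives $\Pr(Z_j<\bar Z_j/2)\le11/12$. Therefore

$$\mathbb E\,\mathrm{Tr}(M_+^{2p+1})\le2\mu\,\mathrm{Tr}(M^{2p})+\tfrac{11}{12}\mathrm{Tr}(M^{2p+1}).$$

Put $\Phi=\mathrm{Tr}\big((M/(48\mu))^{2p+1}\big)$. Using $x^{2p}\le x^{2p+1}+1$ for $x\ge0$, we obtain

$$\mathbb E\,\Phi_+\le\tfrac{23}{24}\Phi+\tfrac1{24}N.\tag{18}$$

We show by induction that $\mathbb E\Phi\le2^{2p+2}N$ at the start of each level. At the first level, $M\preceq2^{-q}\sigma_{\max}^2(X)I\preceq\mu I$, so $\Phi\le N$. Since $(23/24)^{17}<1/2$, Eq. (18) shows that the $34(p+1)$ rounds of a level bring $\mathbb E\Phi$ down to at most $2N$. Doubling $a$ then multiplies $\Phi$ by $2^{2p+1}$, which completes the induction.

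If $M$ has an eigenvalue above $192\mu$, then $\Phi>4^{2p+1}$. By Markov's inequality, this occurs at the start of a given level with probability at most $N/4^p\le1/(2(q+1))$. So with probability at least $1/2$, all $q+1$ starting matrices are at most $192\mu I$.

Each nonzero term $\omega_j\eta_jA_j^TA_j$ appears in the starting matrix of the level $a=\omega_j$. On this event,

$$\sum_j\omega_j\eta_jA_j^TA_j\preceq192(q+1)\mu I\preceq256q\mu I.\qquad\square$$
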